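\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\begin{document}

\begin{center}
{\bf\large Model Checking for Ordinary Differential Equations:\\
A Short Proof for the Trajectory Matching-Based Test}
\\ \vskip0.4cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A parametric system of ordinary differential equations fitted to noisy data can be checked by the trajectory matching-based test of Liu, Fang and Zhu. Their main result gives a chi-square limit under the null hypothesis, together with explicit limits under global and local alternatives. We give a short, self-contained proof of all three statements, for the full range of bandwidths and under weaker assumptions. The only limit theorems quoted are Lyapunov's theorem for independent summands and the uniform law of large numbers. The proof uses no martingales, no projections of U-statistics, no second derivatives of the model and no linear representation of the estimator. It also supplies the correction that the local limit requires when the true parameter lies on the boundary.

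\medskip\noindent
{\bf Key words:} Contraction inequality; Local smoothing test; Nonlinear least squares; Ordinary differential equations.
\end{abstract}

\section{Introduction}

Ordinary differential equations (ODEs) describe a dynamical system through the rate of change of its state $X(t)\in\mathbb R^p$. A parametric model specifies this rate as
\begin{equation}\label{ode}
X'(t)=f(t,X(t);\theta),\qquad t\in[t_0,T],\quad \theta\in\Theta\subset\mathbb R^q,
\end{equation}
and the data are noisy readings of the state at random times:
\begin{equation}
Y_i=X(t_i)+\epsilon_i,\qquad \E(\epsilon_i\mid t_i)=0,\qquad i=1,\ldots,n.
\end{equation}
To check \eqref{ode}, \citet{LFZ} fit its trajectory by least squares, compute the statistic of \citet{Zheng} from each component of the residuals, and combine the $p$ values into a quadratic form $TM_n$. Their Theorem~2.2 states that $TM_n$ has a $\chi_p^2$ null limit whenever the bandwidth satisfies $h\to0$ and $nh\to\infty$. Their Theorems~2.3 and~2.4 give the limits under alternatives. These three statements are the result proved here.

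Earlier proofs for statistics of this kind mainly follow two routes. The first treats them as U-statistics with varying kernels, as in \citet{Zheng}, \citet{LFZ} and, for fixed designs, \citet{LZ}. In \citet{LFZ}, normality comes from the martingale-based theorem of \citet{Hall}, after three kernel moments have been evaluated. The effect of estimation is then expanded to second order and controlled term by term. This step uses Zheng's lemmas on U-statistics and a linear representation of the estimator, for which the reader is referred to \citet{LCZ}. The second route conditions on the design and uses the spectrum of the weight matrix; see \citet{deJong} and \citet{GL}. Under the null hypothesis, the latter paper already allows models that are only Lipschitz in $\theta$. It assumes more than $\max(q,4)$ moments and a narrower range of bandwidths, and it uses second derivatives for Pitman alternatives.

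Our proof rests on two observations. First, cut $[t_0,T]$ into about $h^{-3/4}$ cells. Pairs of times in different cells contribute almost nothing, and the cells are independent given the times. At this cell size, Lyapunov's condition follows just by counting indices. Second, treat the size $\delta$ of the local departure as one more parameter. The fitting error is then a Lipschitz function of $(\theta,\delta)$, and one inequality shows that its inner product with the noise is negligible, with or without kernel weights. The unweighted case locates the least squares estimator. The weighted case removes the only cross term in the statistic. Every remaining term is covered by a single law of large numbers, and the null hypothesis needs no separate argument.

Both devices have precedents. The closest use of a partition with a conditional Lyapunov theorem is in \citet{RLTV}. For convolution kernels they work in the opposite regime $nh\to0$, and they invoke a moment inequality for U-statistics where we count indices. The proof of our inequality is the contraction argument of \citet{Maurer}, which extends that of \citet{MZ}. Subtracting a quadratic term in order to localize is the offset idea of \citet{LRS}. Our contribution is the reduction of the whole result to these elementary steps, each of which is proved in full below.

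Section~2 defines the test and states the results, and Section~3 concludes. The assumptions and all proofs are in the supplementary material that follows the references.

\section{Trajectory matching-based test}

\subsection{The hypotheses and test statistic}

Let $F(t;\theta)$ be the solution of \eqref{ode} with the given initial value, and let $\dot F(t;\theta)$ be its $p\times q$ derivative in $\theta$. As in \citet{LFZ}, numerical error in $F$ is ignored. The null hypothesis, the global alternative and the local alternatives are
\begin{align*}
H_0&:\ X=F(\cdot\,;\theta_0)\ \text{ for some }\theta_0\in\Theta,\\
H_1&:\ X\ne F(\cdot\,;\theta)\ \text{ for every }\theta\in\Theta,\\
H_{1n}&:\ X=F(\cdot\,;\theta_0)+\delta_nL,\ \text{ with $L$ bounded and }0<\delta_n\to0 .
\end{align*}
Thus $H_0$ is the case $L=0$ of $H_{1n}$, with $\delta_n$ at our disposal. \emph{Every result below assumes sets A and B of Supplement~A, and that $h\to0$ and $nh\to\infty$.}

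Write $\|\cdot\|$ for the Frobenius norm. Let $\hat\theta$ be a measurable minimizer of $\sum_i\|Y_i-F(t_i;\theta)\|^2$ over $\Theta$. Put $e_i=Y_i-F(t_i;\hat\theta)$ and $K_{ij}=K((t_i-t_j)/h)$ for a kernel $K$. Define a vector $V_n$ and a matrix $\widehat\Sigma$ by
\begin{equation}
V_{nk}=\frac{1}{n(n-1)h}\sum_{i\ne j}K_{ij}e_{ik}e_{jk},\qquad
\widehat\Sigma_{kl}=\frac{2}{n(n-1)h}\sum_{i\ne j}K_{ij}^2e_{ik}e_{il}e_{jk}e_{jl}.
\end{equation}
The test statistic is
\begin{equation}
TM_n=n^2h\,V_n^\T\widehat\Sigma^{-1}V_n,
\end{equation}
taken to be zero if $\widehat\Sigma$ is singular.

Let $X_0$ be the limiting trajectory, that is, $X$ under $H_1$ and $F(\cdot\,;\theta_0)$ otherwise. Let $\theta^*$ minimize $\E\|X_0(t)-F(t;\theta)\|^2$, so that $\theta^*=\theta_0$ under $H_0$ and $H_{1n}$. In these two cases put
\[
H=\E[\dot F(t;\theta_0)^\T\dot F(t;\theta_0)],\qquad J(b)=\E\|L(t)-\dot F(t;\theta_0)b\|^2 .
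\]
Let $\beta$ be the unique minimizer of $J$ over the closed convex cone $\mathcal C$ generated by $\Theta-\theta_0$; such cones go back to \citet{Chernoff}. If $L=0$, then $\beta=0$. If $\theta_0$ is an interior point, then $\mathcal C=\mathbb R^q$ and
\begin{equation}\label{beta}
\beta=H^{-1}\E[\dot F(t;\theta_0)^\T L(t)].
\end{equation}
We need only the following facts about the estimator.

\begin{prop}\label{est}
Under each hypothesis, $\hat\theta\toP\theta^*$. Under $H_{1n}$ with $n\delta_n^2\to\infty$, moreover, $(\hat\theta-\theta_0)/\delta_n\toP\beta$.
\end{prop}

\subsection{Asymptotic properties}

Let $\rho$ be the density of $t_i$, let $\sigma(t)=\E(\epsilon_i\epsilon_i^\T\mid t_i=t)$, and put $\Delta=X_0-F(\cdot\,;\theta^*)$. The limits involve the quantities
\begin{align*}
\Sigma_{kl}&=2\int K^2\int\sigma_{kl}^2\,\rho^2,
&\mu_k&=\int\big[L(t)-\dot F(t;\theta_0)\beta\big]_k^2\,\rho^2(t)\,dt,\\
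\Sigma'_{kl}&=2\int K^2\int(\sigma_{kl}+\Delta_k\Delta_l)^2\rho^2,
&V'_k&=\int\Delta_k^2\,\rho^2 .
\end{align*}
Both matrices are positive definite. Indeed, if $S$ is positive definite and $\Lambda=\mathrm{diag}(\lambda)\ne0$, then $\sum_{k,l}\lambda_k\lambda_lS_{kl}^2=\|S^{1/2}\Lambda S^{1/2}\|^2>0$.

Let $U_n$ be defined like $V_n$, with the errors $\epsilon_i$ in place of the residuals $e_i$. The first lemma gives its limit law.

\begin{lemma}\label{clt}
$nh^{1/2}U_n\tod N(0,\Sigma)$.
\end{lemma}

The next two lemmas describe the statistics computed from residuals.

\begin{lemma}\label{first}
Under each hypothesis, $V_n\toP V'$ and $\widehat\Sigma\toP\Sigma'$. In particular, $\widehat\Sigma\toP\Sigma$ under $H_0$ and $H_{1n}$.
\end{lemma}

\begin{lemma}\label{expand}
Under $H_{1n}$ with $n\delta_n^2\to\infty$, $\ V_n=U_n+\delta_n^2\{\mu+o_P(1)\}$.
\end{lemma}

The three theorems follow at once. They carry the same numbers as in \citet{LFZ}.

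\begin{theo}\label{null}
Under $H_0$, $\ TM_n\tod\chi_p^2$.
\end{theo}

\begin{theo}\label{global}
Under $H_1$, $\ TM_n/(n^2h)\toP V'^{\,\T}(\Sigma')^{-1}V'$.
\end{theo}

This limit is positive unless $\Delta(t)=0$ almost surely.

\begin{theo}\label{local}
Under $H_{1n}$ with $n^{1/2}h^{1/4}\delta_n\to\infty$,
\[
TM_n/(n^2h\delta_n^4)\toP\mu^\T\Sigma^{-1}\mu .
\]
Under $H_{1n}$ with $\delta_n=n^{-1/2}h^{-1/4}$, $TM_n$ converges in distribution to the noncentral $\chi_p^2$ law with noncentrality parameter $\mu^\T\Sigma^{-1}\mu$.
\end{theo}

\begin{remark}
Substituting \eqref{beta} into $\mu$ gives exactly the vector in Theorem~2.4 of \citet{LFZ}. Their formula tacitly takes $\theta_0$ to be interior, and it can fail otherwise. For example, let $F(t;\theta)=\theta t$, $\Theta=[0,1]$, $\theta_0=0$ and $L(t)=-t$, with uniform times on $[0,1]$ and standard normal errors. Then \eqref{beta} would give $\mu=0$, whereas in fact $\beta=0$ and $\mu=1/3$. The theorems as stated above hold for interior and boundary points alike.
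\end{remark}

\section{Conclusion}

The null and local limits of $TM_n$ both come from the expansion $V_n=U_n+\delta_n^2\{\mu+o_P(1)\}$, in which $U_n$ is essentially a sum of conditionally independent terms. The argument needs one derivative in $\theta$ instead of two. It does not need a continuous kernel, or a design density that is smooth or bounded away from zero.

We have neither used nor reproved the linear representation in Theorem~2.1 of \citet{LFZ}. Their integral and gradient matching-based tests for single components rest on a different estimator and on further assumptions, and they are not treated here.

\newpage
\appendix
\begin{center}
{\bf\large Supplementary Material}
\end{center}

\section{Assumptions}

Set A concerns the data, the kernel and the parameter space.
\begin{enumerate}\itemsep0pt
\item The pairs $z_i=(t_i,\epsilon_i)$ form an i.i.d.\ sequence, and $t_i$ has a bounded density $\rho$ on $[t_0,T]$.
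\item $\E(\epsilon\mid t)=0$ and $\sigma(t)$ is nonsingular. The functions $\E(\|\epsilon\|^4\mid t)$ and $X_0(t)$ are bounded.
\item $K$ is bounded, nonnegative, symmetric and supported on $[-1,1]$, and $\int K=1$.
\item $\Theta$ is compact and convex.
\end{enumerate}
Set B concerns the model.
\begin{enumerate}\itemsep0pt
\item $F(t;\theta)$ is measurable in $t$ and continuously differentiable in $\theta$.
\item $\E\sup_\theta\|F(t;\theta)\|^4<\infty$ and $\E\sup_\theta\|\dot F(t;\theta)\|^2<\infty$.
\item $\E\|X_0(t)-F(t;\theta)\|^2$ has a unique minimizer $\theta^*$ in $\Theta$.
\item Under $H_0$ and $H_{1n}$, the matrix $H$ is nonsingular.
\end{enumerate}

These conditions follow from the sampling model and sets A and B of \citet{LFZ}. Only the bounds in A2 and the fourth moment in B2 need an argument. Their A2 makes $\E(Y_k^4\mid t)$ continuous on $[t_0,T]$, hence bounded, and Jensen's inequality then gives the bounds in our A2. Their B2 includes
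\[
\E\sup_\theta\,(Y_k-F_k)^2\|\partial F_k/\partial\theta\|^2<\infty,
\]
so $\theta\mapsto(Y_k-F_k(t;\theta))^2$ has a square integrable Lipschitz constant. Its value at a fixed $\theta$ is square integrable, because an ODE solution on $[t_0,T]$ is bounded. Hence $\E\sup_\theta(Y_k-F_k)^4<\infty$, which gives the fourth moment in our B2.

\section{Notation and standard facts}

The letter $C$ denotes constants that do not depend on $n$, and $\E_*$ denotes expectation given all the times. Given the times, the errors are independent and centred. For $G=K$ or $G=K^2$, and real functions $a,b$ of $z=(t,\epsilon)$, write $G_{ij}=G((t_i-t_j)/h)$ and
\[
B_G(a,b)=\frac1{n(n-1)h}\sum_{i\ne j}G_{ij}\,a(z_i)b(z_j),\qquad B_G(a)=B_G(a,a).
\]
By A1 and A3, $G_{ij}\le C$ and $\E(G_{ij}\mid t_j)\le Ch$ for $i\ne j$.

Under $H_1$ put $L=0$ and $\delta_n=0$, so that $X=X_0+\delta_nL$ in every case. For $\gamma=(\theta,\delta)\in\Theta\times[0,1]$ define
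\[
R(t;\gamma)=X_0(t)+\delta L(t)-F(t;\theta),\qquad \gamma_0=(\theta^*,0),\qquad\hat\gamma=(\hat\theta,\delta_n).
\]
Then $e_i=\epsilon_i+R(t_i;\hat\gamma)$ and $R(\cdot\,;\gamma_0)=\Delta$. Also $\E\sup_\gamma\|\epsilon+R(t;\gamma)\|^4<\infty$. The map $R(t;\cdot)$ is Lipschitz with constant $M(t)=\|L(t)\|+\sup_\theta\|\dot F(t;\theta)\|$, and $\E M^2<\infty$.

Under $H_{1n}$ let $\mathcal B_n=(\Theta-\theta_0)/\delta_n$ and $\hat b=(\hat\theta-\theta_0)/\delta_n$. For $b\in\mathcal B_n$ put $\theta_b=\theta_0+\delta_nb$ and $\gamma(b)=(\theta_b,\delta_n)$. We have the exact identity
\begin{equation}\label{exact}
R(t;\gamma(b))=\delta_n\{L(t)-D(t;\theta_b)b\},\qquad D(t;\theta)=\int_0^1\dot F(t;\theta_0+s(\theta-\theta_0))\,ds .
\end{equation}
Here $D$ is continuous in $\theta$, $\|D\|\le M$ and $D(t;\theta_0)=\dot F(t;\theta_0)$.

We quote two classical theorems.

\emph{Lyapunov's theorem.} For each $n$ let $Q_{n1},\ldots,Q_{nm_n}$ be independent and centred. If $\sum_r\E Q_{nr}^2\to v>0$ and $\sum_r\E Q_{nr}^4\to0$, then $\sum_rQ_{nr}\tod N(0,v)$.

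\emph{The uniform law} \citep{Jennrich}. Let $g(z;\gamma)$ be measurable in $z$ and continuous in $\gamma$ on a compact Euclidean set, with $\E\sup_\gamma|g(z;\gamma)|<\infty$. Then almost surely $n^{-1}\sum_ig(z_i;\gamma)$ converges uniformly in $\gamma$ to the continuous function $\E g(z;\gamma)$.

\section{Preliminary lemmas}

We begin with a law of large numbers for $B_G$ that allows an estimated parameter. In the first two lemmas, $\Gamma\subset\mathbb R^d$ is any compact set and $\gamma_0$ is any point of $\Gamma$.

\begin{lemma}\label{lln}
Let $a_\gamma(z)$ be measurable in $z$ and continuous in $\gamma\in\Gamma$, and suppose that $A=\sup_\gamma|a_\gamma|$ satisfies $\E A^2<\infty$. If $\tilde\gamma\toP\gamma_0$, then
\[
B_G(a_{\tilde\gamma})\toP I(a_{\gamma_0}),\qquad\text{where}\quad I(a)=\int G\,\int\{\E(a\mid t)\}^2\rho^2(t)\,dt .
\]
\end{lemma}

\begin{proof}
For square integrable $a$ let $\phi_a(t)=\E(a\mid t)\rho(t)$, extended by zero to $\mathbb R$. Then $\int\phi_a^2\le C\,\E a^2$, so $I$ is continuous on $L^2$. A change of variables gives
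\[
\E B_G(a,b)=\int G(u)\int\phi_a(t+hu)\phi_b(t)\,dt\,du .
\]
By the Cauchy--Schwarz inequality and the continuity of translation in $L^2(\mathbb R)$,
\begin{equation}\label{mean}
|\E B_G(a,b)|\le C(\E a^2\,\E b^2)^{1/2},\qquad \E B_G(a)\to I(a).
\end{equation}
If $a$ is bounded, each summand $G_{ij}a(z_i)a(z_j)$ has variance $O(h)$ and is independent of all but $O(n)$ others. Hence $\mathrm{Var}\,B_G(a)\le Cn^3h/(n^4h^2)\to0$, and $B_G(a)\toP I(a)$.

For the general case, put $c_\eta=a_{\gamma_0}1\{A\le1/\eta\}$ and $g_\eta=\sup_{\|\gamma-\gamma_0\|\le\eta}|a_\gamma-c_\eta|$. By dominated convergence, $\E g_\eta^2\to0$ as $\eta\to0$. For fixed $\eta>0$ we have $B_G(c_\eta)\toP I(c_\eta)$ and, with probability tending to one,
\[
|B_G(a_{\tilde\gamma})-B_G(c_\eta)|\le2B_G(g_\eta,A).
\]
Now let $\eta\to0$. The mean of the right side tends to zero uniformly in $n$ by \eqref{mean}, and $I(c_\eta)\to I(a_{\gamma_0})$. Markov's inequality completes the proof.
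\end{proof}

The next lemma bounds how much noise a Lipschitz family can fit. The chain of inequalities in its proof is taken from \citet{Maurer}.

\begin{lemma}\label{contr}
Let $\xi_1,\ldots,\xi_n$ be independent, centred and square integrable. Let $w_i:\Gamma\to\mathbb R$ be nonrandom and $\ell_i$-Lipschitz, with $w_i(\gamma_0)=0$. Then for every $\kappa>0$,
\[
\E\sup_{\gamma\in\Gamma}\Big\{\sum_i\xi_iw_i(\gamma)-\kappa\|\gamma-\gamma_0\|^2\Big\}\le\frac d\kappa\sum_i\ell_i^2\,\E\xi_i^2 .
\]
\end{lemma}

\begin{proof}
We may take $\gamma_0=0$. Let $(\xi_i')$ be an independent copy of $(\xi_i)$. By Jensen's inequality, the left side does not decrease when each $\xi_i$ is replaced by the symmetric variable $\zeta_i=\xi_i-\xi_i'$. Let $g_1,\ldots,g_n$ be further independent $N(0,\frac\pi2I_d)$ vectors, so that $\E|g_i^\T v|=\|v\|$ for all $v$. Fix $i$ and drop it from the notation. For every continuous $\psi$ on $\Gamma$,
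\begin{align*}
2\,\E\sup_\gamma\{\psi(\gamma)+\zeta w(\gamma)\}
&=\E\sup_{\gamma,\gamma'}\{\psi(\gamma)+\psi(\gamma')+\zeta[w(\gamma)-w(\gamma')]\}\\
&\le\E\sup_{\gamma,\gamma'}\{\psi(\gamma)+\psi(\gamma')+|\ell\zeta g^\T(\gamma-\gamma')|\}\\
&=2\,\E\sup_\gamma\{\psi(\gamma)+\ell\zeta g^\T\gamma\}.
\end{align*}
The inequality is the Lipschitz bound followed by Jensen's inequality in $g$. Both equalities use the symmetry of $\zeta$. In the last one, the absolute value can be dropped because $\gamma$ and $\gamma'$ may be exchanged.

Apply this for $i=1,\ldots,n$ in turn, conditioning on the variables with other indices. The sum $\sum_i\zeta_iw_i(\gamma)$ is thereby replaced by $Z^\T\gamma$, where $Z=\sum_i\ell_i\zeta_ig_i$. Finally, $Z^\T\gamma-\kappa\|\gamma\|^2\le\|Z\|^2/(4\kappa)$ and $\E\|Z\|^2=\pi d\sum_i\ell_i^2\E\xi_i^2$.
\end{proof}

This bound controls the cross terms of both the least squares criterion and the statistic.

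\begin{lemma}\label{cross}
Assume $H_{1n}$ with $n\delta_n^2\to\infty$, and fix $k$. Let $W(\gamma)$ be either $n^{-1}\sum_i\epsilon_{ik}R_k(t_i;\gamma)$ or $B_K(\epsilon_k,R_k(\cdot\,;\gamma))$. Then
\[
\sup_{b\in\mathcal B_n}\frac{|W(\gamma(b))|}{1+\|b\|^2}=o_P(\delta_n^2).
\]
\end{lemma}

\begin{proof}
In both cases $W(\gamma)=n^{-1}\sum_i\epsilon_{ik}w_i(\gamma)$, where $w_i$ depends only on the times, vanishes at $\gamma_0$ and is $\ell_i$-Lipschitz. In the first case $\ell_i=M(t_i)$, so $\E\ell_i^2\le C$. In the second case $\ell_i=\{(n-1)h\}^{-1}\sum_{j\ne i}K_{ij}M(t_j)$, and the Cauchy--Schwarz inequality gives
\[
\E\ell_i^2\le\frac1{(n-1)^2h^2}\sum_{j\ne i}\sum_{l\ne i}\E[K_{il}K_{ij}M^2(t_j)]\le C\,\frac{n^2h^2+nh}{n^2h^2}\le C .
\]
Apply Lemma~\ref{contr}, given the times, to $w_i/n$ and to $-w_i/n$. The two suprema are nonnegative, so
\[
\E\sup_\gamma\{|W(\gamma)|-\kappa\|\gamma-\gamma_0\|^2\}\le C/(n\kappa).
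\]
Choose $\kappa=(n\delta_n^2)^{-1/2}\to0$, for which $1/(n\kappa)=\kappa\delta_n^2$. Since $\|\gamma(b)-\gamma_0\|^2=\delta_n^2(1+\|b\|^2)$, Markov's inequality gives $|W(\gamma(b))|\le\kappa\delta_n^2\{1+\|b\|^2+O_P(1)\}$ uniformly in $b$.
\end{proof}

\section{The results in Section~2}

\subsection{Proof of Proposition~\ref{est}}

Let $S_n(\gamma)=n^{-1}\sum_i\|\epsilon_i+R(t_i;\gamma)\|^2$, so that $\hat\theta$ minimizes $S_n(\theta,\delta_n)$. By the uniform law on $\Theta\times[0,1]$, this criterion converges uniformly in $\theta$ to $\E\|\epsilon\|^2+\E\|X_0(t)-F(t;\theta)\|^2$. The limit is continuous on the compact set $\Theta$ and has the unique minimizer $\theta^*$. Hence $\hat\theta\toP\theta^*$.

Now assume $H_{1n}$ with $n\delta_n^2\to\infty$. Let $b\in\mathcal B_n$ be any random sequence with $\theta_b\toP\theta_0$. By \eqref{exact} and Lemma~\ref{cross},
\begin{equation}\label{quad}
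\begin{aligned}
\frac{S_n(\gamma(b))-S_n(\gamma_0)}{\delta_n^2}
&=\frac1n\sum_i\|L(t_i)-D(t_i;\theta_b)b\|^2+o_P(1)(1+\|b\|^2)\\
&=J(b)+o_P(1)(1+\|b\|^2).
\end{aligned}
\end{equation}
The second line follows from the uniform law for $\|L\|^2$, $D^\T L$ and $D^\T D$.

By convexity, each point $s(\theta-\theta_0)$ with $s>0$ and $\theta\in\Theta$ lies in $\mathcal B_n$ for large $n$. These points are dense in $\mathcal C$, so there are $b_n\in\mathcal B_n$ with $b_n\to\beta$. Since $\beta$ minimizes the quadratic function $J$ on the convex set $\mathcal C$, which contains $\hat b$,
\[
(\hat b-\beta)^\T H(\hat b-\beta)\le J(\hat b)-J(\beta)\le o_P(1)(1+\|\hat b\|^2).
\]
The second inequality is \eqref{quad} applied to both sides of $S_n(\gamma(\hat b))\le S_n(\gamma(b_n))$. As $H$ is positive definite and $1+\|\hat b\|^2\le C(1+\|\hat b-\beta\|^2)$, we obtain $\hat b\toP\beta$. \qed

\subsection{Proof of Lemma~\ref{clt}}

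Fix $\lambda\ne0$. Put $\xi_{ij}=\sum_k\lambda_k\epsilon_{ik}\epsilon_{jk}$ and $c_n=2/\{(n-1)h^{1/2}\}$. By the Cram\'er--Wold device, it suffices to show that
\[
Q:=nh^{1/2}\lambda^\T U_n=c_n\sum_{i<j}K_{ij}\xi_{ij}\tod N(0,\lambda^\T\Sigma\lambda).
\]
By A2, the conditional mean of a product of at most four factors $\xi_{ij}$ is bounded by $C$ in absolute value, and it vanishes if some index occurs only once. In particular, the terms of $Q$ are conditionally orthogonal. Lemma~\ref{lln} therefore gives
\begin{equation}\label{var}
\E_*Q^2=\frac{2n}{n-1}\sum_{k,l}\lambda_k\lambda_lB_{K^2}(\sigma_{kl})\toP\lambda^\T\Sigma\lambda .
\end{equation}

Cut $[t_0,T]$ into $m=\lceil h^{-3/4}\rceil$ cells of equal length, and note that $mh\to0$ and $n/m\to\infty$. Write $Q=Q_0+Q_1+\cdots+Q_m$, where $Q_r$, $r\ge1$, collects the pairs with both times in cell $r$. Given the times, $Q_1,\ldots,Q_m$ are independent and centred.

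A pair contributes to $Q_0$ only if both times lie within $h$ of the same cut point. This has probability at most $Cmh^2$, so
\[
\E Q_0^2\le Cc_n^2n^2mh^2\le Cmh\to0 .
\]
By orthogonality and \eqref{var}, it follows that $\sum_{r\ge1}\E_*Q_r^2\toP\lambda^\T\Sigma\lambda$.

Next expand $\E_*Q_r^4$ for $r\ge1$. Each term has eight index positions, so a nonzero term has $s\le4$ distinct indices. There are at most $Cn^s$ terms with $s$ distinct indices. Each of them requires $s$ specified times to fall in cell $r$, which has probability at most $Cm^{-s}$. Therefore
\[
\sum_{r\ge1}\E Q_r^4\le Cmc_n^4\sum_{s=2}^4\Big(\frac nm\Big)^s\le\frac C{m^3h^2}\le Ch^{1/4}\to0 .
\]

Both conditions of Lyapunov's theorem thus hold in probability for the conditional law given the times. Every subsequence has a further subsequence along which they hold almost surely. Along it, the conditional characteristic function of $Q-Q_0$ converges almost surely to that of $N(0,\lambda^\T\Sigma\lambda)$. Bounded convergence removes the conditioning, and $Q_0\toP0$ completes the proof. \qed

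\subsection{Proof of Lemma~\ref{first}}

By Proposition~\ref{est}, $\hat\gamma\toP\gamma_0$. For $V_{nk}$, apply Lemma~\ref{lln} with $G=K$ and $a_\gamma=\epsilon_k+R_k(t;\gamma)$. For $\widehat\Sigma_{kl}/2$, apply it with $G=K^2$ and $a_\gamma=\{\epsilon_k+R_k(t;\gamma)\}\{\epsilon_l+R_l(t;\gamma)\}$. Both families have square integrable envelopes. At $\gamma_0$ their conditional means are $\Delta_k$ and $\sigma_{kl}+\Delta_k\Delta_l$, which gives the stated limits. Under $H_0$ and $H_{1n}$ we have $\Delta=0$. \qed

\subsection{Proof of Lemma~\ref{expand}}

Since $\hat\gamma=\gamma(\hat b)$, bilinearity and \eqref{exact} give
\[
V_{nk}=U_{nk}+2B_K\big(\epsilon_k,R_k(\cdot\,;\gamma(\hat b))\big)+\delta_n^2\,B_K\big([L-D(\cdot\,;\hat\theta)\hat b]_k\big).
\]
By Proposition~\ref{est}, $(\hat\theta,\hat b)\toP(\theta_0,\beta)$. The middle term is therefore $o_P(\delta_n^2)$ by Lemma~\ref{cross}. For the last term, apply Lemma~\ref{lln} to $[L-D(\cdot\,;\theta)b]_k$ with parameter $(\theta,b)\in\Theta\times\{b:\|b-\beta\|\le1\}$. This set contains $(\hat\theta,\hat b)$ with probability tending to one, and the envelope is at most $CM$. The last term is thus $\delta_n^2\{\mu_k+o_P(1)\}$. \qed

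\subsection{Proofs of Theorems~\ref{null}--\ref{local}}

Assume $H_{1n}$ with $\delta_n=n^{-1/2}h^{-1/4}$. Then $\delta_n\to0$ and $n\delta_n^2=h^{-1/2}\to\infty$. Lemmas~\ref{clt}--\ref{expand} give
\[
nh^{1/2}V_n=nh^{1/2}U_n+\mu+o_P(1)\tod N(\mu,\Sigma),\qquad\widehat\Sigma\toP\Sigma .
\]
By Slutsky's theorem, $TM_n$ converges to the noncentral $\chi^2_p$ law with parameter $\mu^\T\Sigma^{-1}\mu$. This is the second statement of Theorem~\ref{local}. Its case $L=0$, in which $\mu=0$, is Theorem~\ref{null}.

If instead $nh^{1/2}\delta_n^2\to\infty$, then $n\delta_n^2\to\infty$, and $U_n=o_P(\delta_n^2)$ by Lemma~\ref{clt}. Lemma~\ref{expand} gives $V_n/\delta_n^2\toP\mu$. Together with $\widehat\Sigma\toP\Sigma$, this proves the first statement of Theorem~\ref{local}.

Finally, Theorem~\ref{global} follows from Lemma~\ref{first}, because $\Sigma'$ is positive definite. \qed

\end{document}
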